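\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\jp}{\mathbf{p}}
\newcommand{\Pop}{\mathsf{P}}
\newcommand{\Emp}{\widehat{\mathsf{P}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\key}{\mathrm{key}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Online Convex Optimization: Minimax Rates against Smoothed Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

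\begin{document}
\maketitle

\begin{abstract}
Against a worst-case adversary, and also against a known i.i.d.\ source, convex losses are no harder than linear ones. We show that this equivalence fails for the smoothed adversaries in between, and we determine by how much. Consider a decision set and a set of gradients whose classical Rademacher complexity on $n$ points is at most $\sqrt{dn}$. Let an adaptive adversary draw each convex loss from a distribution with density at most $1/\sigma$ relative to a known measure. Such problems can have linear worst-case regret, and their losses need not converge uniformly. We prove that for $\sigma\le 1/2$ the largest minimax regret among them is, up to logarithmic factors,
\[
\min\{d^{4/9}T^{5/9}\sigma^{-1/3},\ d^{1/3}T^{2/3}\}.
\]
In the realizable case it is $\min\{\sqrt{dT/\sigma},\,d^{1/3}T^{2/3}\}$. In particular, a density bound of two already rules out the rate $\sqrt T$. Learnability itself is still characterized by classical Rademacher complexity, whenever $\log(1/\sigma)=o(T)$.
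\end{abstract}

\section{Introduction}

Smoothed analysis of online learning was proposed in \cite{RST11}, where a little noise was shown to make thresholds learnable. In its present form \cite{HRS21}, the adversary draws each move from an adaptively chosen distribution whose density with respect to a base measure is at most $1/\sigma$. For classes of finite VC or fat-shattering dimension, regret is then governed by the same dimensions as statistical learning, and it grows only polylogarithmically in $1/\sigma$ \cite{HRS21,BDGR22}. Later work treats unknown base measures \cite{BRS24,Bla25,VBRS26} and more general restrictions on the adversary \cite{BK25,BSR26}. These results concern classification and scalar regression. With infinitely many labels, a class can be learnable from i.i.d.\ data and still not be learnable against a smoothed adversary \cite{RSuT24}.

Our subject is the corresponding question for online convex optimization.\footnote{The phrase ``smoothed online convex optimization'' is also used for problems with switching costs. Those are unrelated.} The learner picks points in a convex set $\W$, and the losses are convex functions with subgradients in a set $\G$. In the worst case, one replaces each loss by its tangent at the point played \cite{Zin03}. The minimax regret is then of the order of the \emph{sequential} Rademacher complexity of the linear functions, which is tied to martingale type \cite{RST10,SST11}. For a known i.i.d.\ source, one takes tangents at the minimizer of the expected loss. The regret is then of the order of the \emph{classical} Rademacher complexity
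\begin{equation}\label{eq:rad}
\Rad_n=\sup_{g_1,\dots,g_n\in\G}\E_\epsilon\sup_{w\in\W}\sum_{i=1}^n\epsilon_i\inner{g_i,w}
\end{equation}
at $n=T$. The two complexities can be far apart. For mixtures of thresholds on a large domain, $\Rad_T=O(\sqrt T)$, whereas worst-case regret is linear in $T$.

Which of them governs a smoothed adversary? The existing bounds do not say. They can be applied to the class of losses, but the complexity of that class is not bounded in terms of $\Rad_n$. Even on a Euclidean ball it grows with the ambient dimension \cite{SSSS10,Fel16}. They cannot be applied to the tangents either. A tangent depends on the learner's current point, so the tangents need not be smooth with respect to any fixed measure. To our knowledge, it was open whether $\Rad_n\le\sqrt{dn}$ implies any sublinear regret bound in terms of $d$ and $\sigma$.

We settle the question up to logarithmic factors. The optimal bound is
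\[
\min\{d^{4/9}T^{5/9}\sigma^{-1/3},\ d^{1/3}T^{2/3}\}\qquad(\sigma\le1/2),
\]
with a transition at $\sigma=(d/T)^{1/3}$. Classical Rademacher complexity therefore decides whether learning is possible, but it does not give the rate. The main new tool in the upper bound is a \emph{delayed linearization}. We charge each loss through an old tangent, and we measure the age of that tangent by the density which the adversary has since placed on that loss. The lower bound shows that the exponent $5/9$ produced by this argument is the true one. All our results are about the minimax value with a known base measure. We make no claim of computational efficiency.

Section~\ref{sec:value} defines the game and states the two main theorems. Section~\ref{sec:sym} sets up the symmetrization. In Section~\ref{sec:covers} we prove the bound of order $T^{2/3}$ and characterize learnability. Delayed linearization is developed in Section~\ref{sec:delay}, and the hard instances are described in Section~\ref{sec:lower}. Proofs not given in the text are in the Appendix.

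\section{The Game and Its Value}\label{sec:value}

\begin{definition}
A \emph{geometry} is a pair of compact convex sets $\W$ and $\G=-\G$ in a finite-dimensional Euclidean space, with $\inner{g,w-w'}\le1$ for all $g\in\G$ and $w,w'\in\W$. For $d\ge1$, it has \emph{complexity $d$} if $\Rad_n\le\sqrt{dn}$ for all $n$. A \emph{problem} in this geometry consists of a finite set $\Z$, a distribution $\mu$ on $\Z$, and a loss $f:\W\times\Z\to[0,1]$. Each $f(\cdot,z)$ is convex and has a subgradient in $\G$ at every point of $\W$.
\end{definition}

No bound below depends on $|\Z|$ or on the ambient dimension. For a law $\jp$ on $\Z^T$, let $p_t$ denote the conditional law of $z_t$ given $z_{1:t-1}$. We call $\jp$ \emph{$\sigma$-smooth} if always $p_t\le\mu/\sigma$. A strategy of the learner maps $z_{1:t-1}$ to a point $w_t\in\W$, and the value of the game is
\begin{equation}\label{eq:value}
\Val_T=\min_{\text{strategies}}\ \max_{\jp\ \sigma\text{-smooth}}\ \E\Big[\sum_{t=1}^Tf(w_t,z_t)-\min_{w\in\W}\sum_{t=1}^Tf(w,z_t)\Big].
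\end{equation}
Since $w_t$ is a function of the past, this covers adversaries who watch the learner. Let $w^*=w^*(z_{1:T})$ attain the inner minimum, and put $\OPT(\jp)=\E\sum_tf(w^*,z_t)$. We call $\jp$ \emph{realizable} if $\OPT(\jp)=0$.

The smooth laws form a compact convex set, being cut out by the linear inequalities $\jp(z_{1:t})\le\jp(z_{1:t-1})\mu(z_t)/\sigma$. So do the realizable smooth laws. The objective in \eqref{eq:value} is continuous, convex in the strategy and linear in $\jp$. The minimax theorem thus gives the dual form of \cite{AABR09,RST11}:
\begin{equation}\label{eq:dual}
\Val_T=\max_\jp\Val(\jp),\qquad
\Val(\jp)=\E\Big[\sum_{t=1}^T\min_{w\in\W}\E_{z\sim p_t}f(w,z)-\sum_{t=1}^Tf(w^*,z_t)\Big].
\end{equation}
The same holds with both maxima restricted to realizable laws. Randomized learners also have expected regret at least $\Val(\jp)$ against $\jp$.

Let $\Val_T(d,\sigma)$ be the supremum of $\Val_T$ over all problems in all geometries of complexity $d$. Let $\Val^0_T(d,\sigma)$ be the same supremum for realizable laws. Throughout, $T\ge2$ and $L=\log(2T/\sigma)$. The letter $C$ denotes a universal constant that may change between occurrences, and $A\lesssim B$ means $A\le CL^CB$.

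\begin{theorem}\label{thm:main}
Let $\sigma\le1/2$ and $T\ge Cd$, and put $R=\min\{d^{4/9}T^{5/9}\sigma^{-1/3},\,d^{1/3}T^{2/3}\}$. Then
\[
\frac{R}{C\log^3T}\ \le\ \Val_T(d,\sigma)\ \lesssim\ R .
\]
\end{theorem}

\begin{theorem}\label{thm:real}
Let $\sigma\le1/2$ and $T\ge Cd$, and put $R_0=\min\{\sqrt{dT/\sigma},\,d^{1/3}T^{2/3}\}$. Then
\[
\frac{R_0}{C\log^3T}\ \le\ \Val^0_T(d,\sigma)\ \lesssim\ R_0 .
\]
\end{theorem}

The upper bounds hold in every geometry of complexity $d$. The lower bounds assert that some such geometry is this hard. On a Euclidean ball, of course, gradient descent has regret $O(\sqrt T)$.

\begin{example}[Robust classification]
Let $\mathcal H$ be a binary class of VC dimension $k\ge1$ on a finite domain, and let $U(x)$ be an arbitrary set of perturbations of $x$. Take $\W$ to be the distributions on $\mathcal H$, and
\[
f(w,(x,y))=\max_{x'\in U(x)}\ \Pr_{h\sim w}[h(x')\ne y].
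\]
The subgradients are ordinary error vectors, so the complexity is $O(k)$. If the $x_t$ are $\sigma$-smooth and the labels are arbitrary, the pairs $(x_t,y_t)$ are $\sigma/2$-smooth. Theorem~\ref{thm:main} therefore bounds the robust regret in terms of $k$, although the class of robust losses can have arbitrarily large VC dimension \cite{MHS19}.
\end{example}

We will linearize at the minimizer of the expected loss, as is done for i.i.d.\ data in \cite{CLY24}.

\begin{lemma}\label{lem:tangent}
There are affine functions $\ell_t(\cdot,z)$ with slopes in $\G$, determined by $z_{1:t-1}$, such that for all $w\in\W$
\[
-1\le\ell_t(w,z)\le f(w,z),\qquad \E_{z\sim p_t}\ell_t(w,z)\ge\min_{w'\in\W}\E_{z\sim p_t}f(w',z).
\]
\end{lemma}
\begin{proof}
Let $\mathcal A_z$ be the set of affine functions with slope in $\G$ that lie between $-1$ and $f(\cdot,z)$ on $\W$. It is compact and convex, and it contains a tangent at every point. Hence $\E_{z\sim p_t}f(w,z)$ is the maximum of $\E_{z\sim p_t}\ell(w,z)$ over $\ell\in\prod_z\mathcal A_z$. Exchange this maximum with the minimum over $w$.
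\end{proof}

We refer to the $\ell_t(\cdot,z)$ as tangents. When $\sigma=1$ they can be taken independent of $t$, and classical symmetrization gives $\Val_T\le2\Rad_T$. When $\sigma<1$ they may change in every round.

\section{Symmetrization over a Finite Pool}\label{sec:sym}

Fix a $\sigma$-smooth law $\jp$ for this section and the next two. Let $\rho_t\le1/\sigma$ be the density of $p_t$ with respect to $\mu$. We call $\Lambda_t(z)=\sum_{s\le t}\rho_s(z)$ the \emph{local time} of $z$. Accumulated densities are also used, in a different way, in \cite{BRS24}. Define
\[
\Omega_t=\{(z,\lambda):\Lambda_{t-1}(z)<\lambda\le\Lambda_t(z)\},\qquad\Omega=\Omega_1\cup\dots\cup\Omega_T .
\]
The measure $\mu(dz)\,d\lambda$ restricted to $\Omega_t$ is a probability measure with first marginal $p_t$. We attach to $z_t$ a uniformly random $\lambda_t\in(\Lambda_{t-1}(z_t),\Lambda_t(z_t)]$, so that $\omega_t=(z_t,\lambda_t)$ is a draw from this measure. For a bounded function $h$ on $\Omega$, which may depend on all of $z_{1:T}$, put
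\[
\Pop h=\E\int_\Omega h(z,\lambda)\,\mu(dz)\,d\lambda,\qquad\Emp h=\E\sum_{t=1}^Th(\omega_t).
\]
These two numbers agree when $h$ is deterministic. We write $f(w)$ for the function $(z,\lambda)\mapsto f(w,z)$. We write $\ell(w)$ for the function whose value at $(z,\lambda)\in\Omega_t$ is $\ell(w;z,\lambda)=\ell_t(w,z)$. By Lemma~\ref{lem:tangent}, every $v=v(z_{1:T})\in\W$ satisfies
\begin{equation}\label{eq:basic}
\Val(\jp)\le\Pop\ell(v)-\Emp f(w^*)\le\Pop f(v)-\Emp f(w^*).
\end{equation}

To compare $\Pop$ with $\Emp$, we combine two known devices. One is the symmetrization of \cite{RST11}, in which a coin selects which of two draws enters the history. The other is the coupling of \cite{HRS21}, in the form given in \cite{BDGR22}.

For every round, draw in advance two batches of $\lceil\sigma^{-1}\log(2T^2)\rceil$ independent points from $\mu$. The batches together form the \emph{pool} $\X$, so $\log|\X|\le CL$. In round $t$, scan each of the two batches, accepting a point $x$ with probability $\sigma\rho_t(x)$, and output the first accepted point. If none is accepted, output a fresh draw from $p_t$. Attach a uniform local time to each output as above. A fair coin decides which of the two is $\omega_t$. The other is called $\omega'_t$ and has no effect on later rounds.

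Given the earlier pairs, $\omega_t$ and $\omega_t'$ are independent draws from $\Omega_t$. Let $\F_t$ be generated by the batches and by $(\omega_s,\omega'_s)_{s\le t}$. The construction has three properties:
\begin{itemize}
\item $\Pop h=\E\sum_th(\omega'_t)$ for every $h$ determined by $z_{1:T}$.
\item Given $\F_{t-1}$, the pair $(\omega_t,\omega'_t)$ is exchangeable.
\item With probability at least $1-1/T$, all $2T$ outputs belong to $\X$.
\end{itemize}
We call a bounded random function on $\Omega$ \emph{predictable} if its restriction to each $\Omega_t$ is determined by $\F_{t-1}$.

\begin{lemma}\label{lem:max}
Let $h$ be selected from $M$ predictable functions, in a way that may depend on everything. Put $\xi_t=h(\omega'_t)-h(\omega_t)$. Then
\begin{equation}\label{eq:max}
\Big|\E\sum_t\xi_t\Big|\le\Big(2\log M\cdot\E\sum_t\xi_t^2\Big)^{1/2}.
\end{equation}
If the functions take values in $[0,1]$, then
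\begin{equation}\label{eq:rel}
\E\sum_th(\omega'_t)\le3\,\E\sum_th(\omega_t)+2\log M,
\end{equation}
and the same holds with $\omega_t$ and $\omega'_t$ interchanged.
\end{lemma}

\section{One-Sided Covers}\label{sec:covers}

The class of losses need not have small covers. A learner, however, only needs to find a point that is \emph{not much worse} than the comparator. Convexity supplies such a point with a short description. A \emph{constraint} is a pair $(z,b)$ with $z\in\Z$ and $b\in\{0,1/T,\dots,1\}$. It is satisfied by $w$ if $f(w,z)\le b$.

\begin{lemma}\label{lem:cover}
There is a map $A$ from finite lists of constraints to $\W$ with the following property. For every $z_{1:T}$, $w\in\W$ and $m\ge1$, some list $S$ of $m-1$ constraints, with points among $z_1,\dots,z_T$, satisfies
\[
\sum_{t=1}^T\big(f(A(S),z_t)-f(w,z_t)\big)_+\le\frac{2T\,\Rad_m}{m}+1 .
\]
\end{lemma}

The map $A$ is Breiman's bagging \cite{Bre96}, and the proof is a leave-one-out argument in the manner of \cite{HLW94}. The stabilizing effect of bagging is studied in \cite{SBW24}, and it is used for robust classification in \cite{Mon26}.

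\begin{corollary}\label{cor:learn}
In any geometry, every problem satisfies $\Val_T\le2T\Rad_m/m+C\sqrt{mTL}$ for all $m\ge1$, and some problem satisfies $\Val_T\ge\Rad_T/e$. Hence, if $\log(1/\sigma)=o(T)$, a family of geometries has uniformly sublinear regret if and only if $\Rad_n/n\to0$ uniformly over the family.
\end{corollary}

From now until Section~\ref{sec:lower}, the geometry has complexity $d$. We assume $dL\le T$, since otherwise the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:real} follow from $\Val_T\le T$. Put
\[
\Gamma=(dL)^{1/3}T^{2/3},\qquad\Delta=dT/\sigma .
\]
Because $w^*$ minimizes the total loss, a one-sided approximation to $w^*$ is also close to it in $\ell_1$ on the sample. This makes chaining possible.

\begin{proposition}\label{prop:surrogate}
There is $v=v(z_{1:T})\in\W$ with
\[
\Emp|f(v)-f(w^*)|\le C\Gamma\qquad\text{and}\qquad|\Pop f(v)-\Emp f(v)|\le C\Gamma .
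\]
In particular, by \eqref{eq:basic}, $\Val(\jp)\le C\Gamma$.
\end{proposition}

\section{Delayed Linearization}\label{sec:delay}

We now improve on Proposition~\ref{prop:surrogate} when $\sigma$ is not too small. Local time grows by at most $1/\sigma$ per round. A tangent that is $\kappa$ units of local time old was therefore fixed about $\sigma\kappa$ rounds ago or earlier. Over a block of that many rounds, such tangents form a fixed linear class.

\begin{definition}
A function $r$ on $\Omega$ is \emph{$\kappa$-delayed} if
\[
r(z,\lambda)=\ell(w;z,\alpha(\lambda))\ind{\lambda\in J}-\ell(w';z,\alpha'(\lambda))\ind{\lambda\in J'}.
\]
Here $w,w'\in\W$ are arbitrary functions of $z_{1:T}$. The sets $J,J'$ and the maps $\alpha,\alpha'$ are deterministic, with $0<\alpha(\lambda)\le\lambda-\kappa$ on $J$ and $0<\alpha'(\lambda)\le\lambda-\kappa$ on $J'$.
\end{definition}

\begin{lemma}\label{lem:delay}
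Let $r$ be $\kappa$-delayed, and put $D=d+\Delta/\kappa$.
\begin{enumerate}
\item[(i)] If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then
$\;|\Pop\psi(r)-\Emp\psi(r)|\lesssim1+\big(D\cdot(\Pop+\Emp)\ind{\psi(r)\ne0}\big)^{1/2}$.
\item[(ii)] If $1/T\le\tau\le1$, then $\;\Emp\ind{|r|\ge\tau}\lesssim\Pop\ind{|r|\ge\tau/2}+D/\tau^2$.
\end{enumerate}
\end{lemma}

A delay is cheap for two reasons. Under $\Pop$, it shifts an integral over $\lambda$ and leaves only a boundary term. Under $\Emp$, an old tangent still lies below the loss. The boundary term is the delay times the size of the function. We therefore subtract a slowly changing baseline, split the remainder by magnitude, and give longer delays to smaller magnitudes.

Cut the local-time axis into the \emph{segments} $I_0=(0,1]$ and $I_k=(2^{k-1},2^k]$ for $1\le k\le\lceil\log_2(T/\sigma)\rceil$. A \emph{baseline} is either the zero function or a function of the form
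\begin{equation}\label{eq:baseline}
b(z,\lambda)=\ell(v;z,u2^{k-2})\quad(\lambda\in I_k,\ k\ge1),\qquad b(z,\lambda)=0\quad(\lambda\in I_0),
\end{equation}
where $v=v(z_{1:T})\in\W$ and $u\in(1/2,1]$ is a constant. The function $b\,\ind{\lambda\in I_k}$ is $2^{k-2}$-delayed, and $(\Pop+\Emp)\ind{\lambda\in I_k}\le2^k\le2T/\sigma$ for $k\ge1$. Applying Lemma~\ref{lem:delay}(i) on each of the at most $CL$ segments gives
\begin{equation}\label{eq:bdev}
|\Pop b-\Emp b|\lesssim\sqrt\Delta .
\end{equation}

\begin{proposition}\label{prop:layers}
For every baseline $b$,
\[
\Val(\jp)\lesssim\sqrt\Delta+\big(\Delta\cdot\Emp|f(w^*)-b|\big)^{1/3}.
\]
\end{proposition}

\begin{proof}
We may assume $\Val(\jp)\ge0$. Write
\[
y=\ell(w^*),\qquad\varphi=f(w^*),\qquad Y=\Pop|y-b|,\qquad B=\Emp|\varphi-b|,\qquad c=\sqrt\Delta+(\Delta Y)^{1/3}.
\]
For each power of two $\tau\in[1/T,1]$, define $\psi^+_\tau(x)=\min\{(x-\tau)_+,\tau\}$ and $\psi^-_\tau(x)=-\psi^+_\tau(-x)$. Each of these functions is nondecreasing and $1$-Lipschitz, is bounded by $\tau$ in absolute value, and vanishes on $[-\tau,\tau]$. We claim that each such function $\psi$ satisfies
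\begin{equation}\label{eq:layer}
\Pop\psi(y-b)-\Emp\psi(\varphi-b)\lesssim c .
\end{equation}
Put $\kappa=c/\tau$. Let $J$ be the set of $\lambda$ such that $\lambda-\kappa$ and $\lambda$ lie in the same segment, and define
\[
r(z,\lambda)=\big(y(z,\lambda-\kappa)-b(z,\lambda)\big)\ind{\lambda\in J}.
\]
This function is $\kappa$-delayed, because $u2^{k-2}<\lambda-\kappa$ for $\lambda\in J\cap I_k$ and $k\ge1$.

\emph{Shifting.} For fixed $z$, the part of a segment that lies in $\Omega$ is an interval on which $b$ is constant. On this interval, the integral of $\psi(r)$ equals the integral of $\psi(y-b)$ with a final piece of length at most $\kappa$ removed. The same is true with the indicator of $\{|x|\ge\tau/2\}$ in place of $\psi$. Hence
\begin{equation}\label{eq:shift}
\Pop\psi(y-b)\le\Pop\psi(r)+CL\kappa\tau,\qquad\Pop\ind{|r|\ge\tau/2}\le\Pop\ind{|y-b|\ge\tau/2}\le2Y/\tau .
\end{equation}

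\emph{Passing to the sample.} If $\kappa>T/\sigma$, then $r=0$ on $\Omega$. Otherwise $D\le2\Delta/\kappa=2\Delta\tau/c$. By Lemma~\ref{lem:delay}(ii) and \eqref{eq:shift}, we have $(\Pop+\Emp)\ind{\psi(r)\ne0}\lesssim Y/\tau+D/\tau^2$. In either case, Lemma~\ref{lem:delay}(i) gives
\[
\Pop\psi(r)-\Emp\psi(r)\lesssim1+\sqrt{\Delta Y/c}+\Delta/c\lesssim c .
\]

\emph{Returning to the loss.} For $\lambda\in J$ we have $r\le\varphi-b$, and so $\psi(r)\le\psi(\varphi-b)$. For $\lambda\notin J$ we have $\psi(r)=0\le\psi(\varphi-b)+\tau$. Since $\Emp\ind{\lambda\notin J}=\Pop\ind{\lambda\notin J}\le CL\kappa$,
\[
\Emp\psi(r)\le\Emp\psi(\varphi-b)+CL\kappa\tau .
\]
As $\kappa\tau=c$, the three steps prove \eqref{eq:layer}.

On $[-2,2]$, the sum of the $\psi^+_\tau(x)$ is within $2/T$ of $x_+$, and the sum of all the $\psi^\pm_\tau(x)$ is within $2/T$ of $x$. Summing \eqref{eq:layer} therefore yields
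\begin{equation}\label{eq:two}
\Pop(y-b)_+\lesssim B+c,\qquad\Pop(y-b)-\Emp(\varphi-b)\lesssim c .
\end{equation}
By \eqref{eq:basic} and \eqref{eq:bdev}, the second inequality implies $\Val(\jp)\lesssim c$.

It remains to bound $Y$. Since $\Pop y-\Emp\varphi\ge\Val(\jp)\ge0$, we have $\Pop(y-b)\ge-B-|\Pop b-\Emp b|$. Together with \eqref{eq:two}, this gives
\[
Y=2\Pop(y-b)_+-\Pop(y-b)\lesssim B+\sqrt\Delta+(\Delta Y)^{1/3}.
\]
Hence $Y\lesssim B+\sqrt\Delta$, and so $c\lesssim\sqrt\Delta+(\Delta B)^{1/3}$.
\end{proof}

The zero baseline gives a bound in terms of the loss of the comparator.

\begin{corollary}[Small Losses]\label{cor:small}
Every $\sigma$-smooth law satisfies $\;\Val(\jp)\lesssim\sqrt{dT/\sigma}+\big(dT\cdot\OPT(\jp)/\sigma\big)^{1/3}$.
\end{corollary}

Together with Proposition~\ref{prop:surrogate}, this proves the upper bound in Theorem~\ref{thm:real}. In the general case we find a baseline that accounts for all but about $\Gamma$ of the comparator's loss.

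\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:main}}]
Assume $\Val(\jp)\ge0$, and take $v$ from Proposition~\ref{prop:surrogate}. The function $f(v)-\ell(v)$ is nonnegative. By \eqref{eq:basic}, $\Pop\ell(v)\ge\Emp f(w^*)$, so
\[
\Pop\big(f(v)-\ell(v)\big)\le\Pop f(v)-\Emp f(w^*)\le C\Gamma .
\]
Consider the baseline \eqref{eq:baseline} for this $v$, and average over $u\in(1/2,1]$. The point $u2^{k-2}$ is then uniform on $(2^{k-3},2^{k-2}]$. These intervals are disjoint, and each precedes $I_k$ and has a quarter of its length. Hence some $u$ satisfies
\[
\Pop(f(v)-b)\le1+4\,\Pop\big(f(v)-\ell(v)\big)\le C\Gamma .
\]
Since $b\le f(v)$, Proposition~\ref{prop:surrogate} and \eqref{eq:bdev} now give
\[
\Emp|f(w^*)-b|\le\Emp|f(w^*)-f(v)|+\Emp(f(v)-b)\lesssim\Gamma+\sqrt\Delta .
\]
By Proposition~\ref{prop:layers}, $\Val(\jp)\lesssim\sqrt\Delta+(\Delta\Gamma)^{1/3}$. If $\sqrt\Delta\le\Gamma$, the second term is the larger one. If $\sqrt\Delta>\Gamma$, then $\Val(\jp)\le C\Gamma\le C(\Delta\Gamma)^{1/3}$. In both cases $\Val(\jp)\lesssim\min\{(\Delta\Gamma)^{1/3},\Gamma\}\lesssim R$.
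\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds follow from one construction, with different parameters.

\begin{proposition}\label{prop:lower}
Let $\sigma\le1/2$, $T\ge C$ and $q>0$. Let $Q\ge1$ and $m\ge4Q$ be powers of four such that
\begin{equation}\label{eq:params}
4qT\le mQ^3\le\min\Big\{T,\frac1{16q^2}\Big\},\qquad16\,\sigma qm\log_2T\le1 .
\end{equation}
Then there is a problem with $\Rad_n\le C\sqrt n\,\log^2T$ for all $n$, and a $\sigma$-smooth law with $\Val(\jp)\ge qT/(4Q)$. If $Q=1$, this law is realizable.
\end{proposition}

We first describe the idea. The adversary gradually writes a random transcript, and the learner plays distributions over transcripts. Some losses charge the learner for failing to predict the next entries. They charge only the heaviest group of transcripts with a common prefix, and this keeps $\Rad_n$ small. The learner could avoid such charges by spreading its mass over many prefixes. Further losses, one kind for each block length, make this unprofitable.

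Smoothness leaves room in $\Z$ for only $m$ regions of prediction losses, which gives the realizable bound. To go further, we use each region $Q$ times. A later use must not raise the comparator's loss on points that have already been played. The transcript therefore also records those points.

\subsection{The Geometry}

Define $S$ and $M$ by $4^S=mQ$ and $M=mQ^3$, and note that $S+1\le\log_2T$. A \emph{tag} is an element of $\{1,\dots,2T\}$, and a \emph{word} is a sequence of $M$ tags.

There are $S+1$ \emph{types} $c\in\{*,0,1,\dots,S-1\}$. Put $k_*=1$, and $k_c=2^c$ for $c\ne*$. Type $c$ cuts a word into $mQ/k_c^2$ consecutive \emph{blocks} of $(k_cQ)^2$ tags each. It groups these blocks into consecutive \emph{sweeps} of $m/k_c$ blocks; if $k_c>Q$, there is a single, shorter sweep. Thus there are $\lceil Q/k_c\rceil$ sweeps. Since $k_c\le\sqrt{mQ}/2\le m/4$, the number $m/k_c$ is a multiple of four. The \emph{region} of block $i$ is the residue of $i$ modulo $m/k_c$. Distinct blocks of one region lie in distinct sweeps.

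A \emph{transcript} $\theta$ consists of a word and of a set of tags $U_{c,j}$ for each type $c$ and each of its sweeps $j$. We require
\[
\sum_j|U_{c,j}|\le M_c:=3(S+1)k_cM .
\]
For a block $i$ of type $c$, let $\key_{c,i}(\theta)$ consist of the part of the word before block $i$, together with the sets $U_{c,j}$ for the sweeps before the one that contains $i$. For $1\le j<Q/k_c$, the \emph{checkpoint} $(c,j)$ of $\theta$ is its key at the first block of sweep $j+1$. The set $\W$ is the simplex of distributions on transcripts.

The set $\Z$ contains a \emph{null point}, whose loss is zero, and points of two further kinds.
\begin{itemize}
\item A \emph{probe} $z$ consists of a type $c$, a region and a tag. If $c\ne*$, it also carries a table $h$, which assigns a bit $h(i,x)$ to each block $i$ of the region and each possible content $x$ of that block. The probe \emph{objects to $\theta$ at $i$} if both of the following hold:
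\begin{itemize}
\item its tag lies in none of the sets $U_{c,j}$ that appear in $\key_{c,i}(\theta)$;
\item the content $x$ of block $i$ of $\theta$ does not contain the tag (if $c=*$), or has $h(i,x)=1$ (if $c\ne*$).
\end{itemize}
The loss of the probe is
\begin{equation}\label{eq:probe}
f(w,z)=\frac1{k_cQ}\sum_{i\text{ in the region}}\ \max_u\ w\big\{\theta:\ \key_{c,i}(\theta)=u,\ z\text{ objects to }\theta\text{ at }i\big\}.
\end{equation}
\item A \emph{check} consists of a pair $(c,j)$ with $1\le j<Q/k_c$, and a table $h$ which assigns a bit to each possible value of checkpoint $(c,j)$. Its loss is $\beta_c=32(S+1)q/k_c$ times the $w$-mass of the transcripts whose checkpoint receives the bit $1$.
\end{itemize}
All these losses are convex. They lie in $[0,1]$ for $T\ge C$, because \eqref{eq:params} implies $q\le T^{-1/3}$. Fixing a key $u$ in each term of \eqref{eq:probe} gives a linear function of $w$. Let $\G$ be the symmetric convex hull of these linear functions and of the losses of the checks. It contains a subgradient of every loss at every point.

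\begin{lemma}\label{lem:radlower}
This geometry satisfies $\Rad_n\le C\sqrt n\,\log^2T$ for all $n$.
\end{lemma}

\subsection{The Adversary}

The adversary builds a \emph{true transcript} $\theta^*$. Its word lists the tags of the $*$-probes played so far, in order.

Suppose that $n_0<4^S$ blocks of type $*$ are complete. The base-four expansion of $n_0$ divides this completed part into at most three consecutive blocks of each of the types $S-1,\dots,0$, in that order. These blocks, together with $*$-block $n_0+1$, are called \emph{live}. The \emph{current} sweep of a type is the one that contains $*$-block $n_0+1$, and the earlier sweeps are \emph{finished}.

The live blocks of a type $c\ne*$ lie in the same aligned group of four $c$-blocks as $*$-block $n_0+1$. Hence they lie in the current sweep, and in distinct regions.

In each round the adversary draws its point as follows.
\begin{itemize}
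\item For each live block $i$, of type $c$ say, with probability $qk_c$ it plays a probe of type $c$ in the region of $i$. The tag is uniform among the tags not yet used, and it is added to $U_{c,j}$ for the current sweep $j$. If $c\ne*$, the table is uniform subject to $h(i,x)=0$ for the true content $x$ of block $i$.
\item For each type $c$ and each finished sweep $j$, with probability $k_c/(4(S+1)Q)$ it plays a check $(c,j)$. The table is uniform subject to giving the bit $0$ to the true checkpoint.
\item Otherwise it plays the null point.
\end{itemize}
The probes have total probability at most $3q2^S\le3/4$ by \eqref{eq:params}, and the checks have total probability at most $1/4$.

The adversary \emph{halts} once it has played $M$ probes of type $*$, or $M_c$ probes of some type $c$. From then on it plays only the null point. At the end, the true word is completed arbitrarily.

\begin{lemma}\label{lem:gap}
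For a suitable $\mu$, this adversary is $\sigma$-smooth. In every round before it halts, every $w\in\W$ satisfies
\[
\E\big[f(w,z_t)-f(\theta^*,z_t)\mid z_{1:t-1}\big]\ge\frac q{2Q}.
\]
Here $\theta^*$ is identified with a point mass. If $Q=1$, then $f(\theta^*,z_t)=0$ for all $t$.
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
The expected number of $*$-probes is at most $qT\le M/4$. The expected number of probes of type $c$ is at most $3k_cqT\le M_c/(4(S+1))$. By Markov's inequality and a union bound, the adversary halts with probability at most $1/2$. Now sum Lemma~\ref{lem:gap} over the rounds and apply Lemma~\ref{lem:radlower}.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:max}}]
For each of the $M$ functions, $\xi_t$ is symmetric given $\F_{t-1}$. Since $\cosh x\le e^{x^2/2}$, we get $\E\exp(\eta\sum_t\xi_t-\frac{\eta^2}2\sum_t\xi_t^2)\le1$ for every $\eta\in\mathbb R$. Sum over the $M$ functions and apply Jensen's inequality. The selected function then satisfies
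\[
\eta\,\E\sum_t\xi_t-\frac{\eta^2}2\,\E\sum_t\xi_t^2\le\log M .
\]
Optimizing over $\eta$ gives \eqref{eq:max}. For values in $[0,1]$, let $a$ and $a'$ be the two expected sums in \eqref{eq:rel}. Then $|a-a'|\le\sqrt{2(a+a')\log M}\le(a+a')/2+\log M$, which rearranges to \eqref{eq:rel}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
For each list $S$, fix a point $F(S)\in\W$ that satisfies all its constraints if there is one, and an arbitrary point otherwise. Let $A(S)$ be the average of $F$ over all $2^{|S|}$ sublists of $S$.

Let $S=((x_j,b_j))_{j\le m}$ be a satisfiable list. For uniformly random signs $\epsilon$, let $S_\epsilon$ keep the entries with $\epsilon_j=1$. Put
\[
v_j=\E[F(S_\epsilon)\mid\epsilon_j=-1],\qquad u_j=\E[F(S_\epsilon)\mid\epsilon_j=1].
\]
Then $v_j=A(S^{-j})$, where $S^{-j}$ omits entry $j$. By convexity, $f(u_j,x_j)\le b_j$.

If $f(v_j,x_j)>b_j$, let $g_j\in\G$ be a subgradient of $f(\cdot,x_j)$ at $v_j$. Otherwise let $g_j=0$. These vectors do not depend on $\epsilon$, so
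\[
\sum_j\big(f(v_j,x_j)-b_j\big)_+\le\sum_j\inner{g_j,v_j-u_j}=2\,\E\sum_j(-\epsilon_j)\inner{g_j,F(S_\epsilon)}\le2\Rad_m .
\]
Now form $T$ constraints by pairing each $z_t$ with $f(w,z_t)$, rounded up to a multiple of $1/T$. All of them are satisfied by $w$. Let $S$ consist of $m$ independent uniform draws from them. The $m$ terms on the left have the same expectation. Hence the expected violation by $A(S^{-m})$, averaged over the $T$ constraints, is at most $2\Rad_m/m$. Fix a list that achieves this bound. The rounding adds at most $1$ to the total.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:learn}}]
Let $v=A(S)$ be given by Lemma~\ref{lem:cover} for $w=w^*$. Outside an event of probability at most $1/T$, the point $v$ lies in a set of at most $e^{CmL}$ points determined by the pool. By \eqref{eq:max}, $\Pop f(v)-\Emp f(v)\le C\sqrt{mTL}$. The upper bound now follows from \eqref{eq:basic}.

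For the lower bound, let $g_1,\dots,g_T$ attain $\Rad_T$. Draw i.i.d.\ uniformly from the $2T$ linear losses $\pm\inner{g_i,\cdot}$, each shifted into $[0,1]$. Then $\Val(\jp)=\E\sup_w\sum_iN_i\inner{g_i,w}$, where $N_i$ is the signed number of draws of index $i$. Given the $|N_i|$, the signs are independent and uniform. Jensen's inequality gives $\Val(\jp)\ge\E|N_1|\cdot\Rad_T\ge(1-1/T)^{T-1}\Rad_T\ge\Rad_T/e$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:surrogate}}]
Since $dL\le T$, we have $1\le\Gamma/L\le T$. Define $K$ by $2^K\le\Gamma/L<2^{K+1}$. For $0\le k\le K$, let $v_k$ be given by Lemma~\ref{lem:cover} for $w=w^*$ and $m=2^k$. We have $\sum_tf(v_k,z_t)\ge\sum_tf(w^*,z_t)$, so the negative parts of the differences sum to at most the positive parts. Using $\Gamma^3=dLT^2$, we get
\begin{equation}\label{eq:l1}
\sum_t|f(v_k,z_t)-f(w^*,z_t)|\le6T\sqrt{d/2^k}\le C\Gamma\,2^{(K-k)/2}.
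\end{equation}
Take $v=v_K$. The first claim is the case $k=K$.

For the second claim, note that $v_0$ is deterministic, so $\Pop f(v_0)=\Emp f(v_0)$. Consider the link $h_k=f(v_k)-f(v_{k-1})$. Replace it by zero on the event that some output lies outside $\X$. This changes $\E\sum_t(h_k(\omega_t')-h_k(\omega_t))$ by at most $2$.

The modified link is selected from a family determined by the pool, whose logarithmic size is at most $C2^kL\le C\Gamma2^{k-K}$. By \eqref{eq:l1}, and by \eqref{eq:rel} applied to $|h_k|$, we have $\E\sum_t\xi_t^2\le C\Gamma2^{(K-k)/2}$. Hence \eqref{eq:max} gives
\[
|\Pop h_k-\Emp h_k|\le C\Gamma\,2^{(k-K)/4}+2 .
\]
Sum over $k$, and use $K\le\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:delay}}]
We use the following theorem of \cite{ABCH97}. Let $\gamma\le1$. Suppose a class of $[-1,1]$-valued functions on $n$ points has fat-shattering dimension at most $k$ at scale $\gamma/C$, where $k\ge1$. Then it contains a $\gamma$-net in the supremum norm of logarithmic size at most $Ck\log^2(2n/\gamma)$.

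Regard $\W$ as a class of functions on the affine maps with slopes in $\G$. If $k$ such maps are shattered with margin $\gamma$, then $k\gamma\le\Rad_k\le\sqrt{dk}$. Hence $k\le d/\gamma^2$.

Cut the rounds into consecutive blocks of length $\lfloor\sigma\kappa\rfloor+1$. There are at most $1+T/(\sigma\kappa)=D/d$ blocks. Suppose that $(z,\lambda)\in\Omega_t$ and $(z,\lambda')\in\Omega_s$ with $\lambda'\le\lambda-\kappa$. Then
\[
\kappa<\Lambda_t(z)-\Lambda_{s-1}(z)\le(t-s+1)/\sigma,
\]
so $s\le t-\lfloor\sigma\kappa\rfloor$. Thus, in the block that starts at round $t_0$, the function $r$ involves only tangents $\ell_s$ with $s\le t_0$.

The maps $\ell_s(\cdot,x)$ with $s\le t_0$ and $x\in\X$ number at most $T|\X|$, and they are determined by $\F_{t_0-1}$. Given $\gamma\in[1/(4T),1]$, take in each block a $\gamma/2$-net of $\W$ on these maps. Define $r^\gamma$ by replacing $w$ and $w'$ with their nearest net points in each block, and by setting $r^\gamma=0$ for $z\notin\X$. Then $|r^\gamma-r|\le\gamma$ for $z\in\X$. Moreover, $r^\gamma$ is selected from a family of predictable functions, indexed by two net points per block. The logarithmic size of this family is $\lesssim D/\gamma^2$.

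(i) Let $h=\psi(r)$, and let $\gamma_j=2^{-j}$ for $0\le j\le j_1=\lceil\log_2T\rceil$. Define
\[
h_j=\mathrm{sign}\big(\psi(r^{\gamma_j})\big)\,\big(|\psi(r^{\gamma_j})|-\gamma_j\big)_+,\qquad h_{-1}=0 .
\]
Each $h_j$ vanishes where $h=0$ or $z\notin\X$, and $|h_j-h|\le2\gamma_j$ for $z\in\X$. Hence $|h_j-h_{j-1}|\le6\gamma_j\ind{h\ne0}$.

The link $h_j-h_{j-1}$ is selected from a predictable family of logarithmic size $\lesssim D/\gamma_j^2$. By \eqref{eq:max}, each link contributes $\lesssim(D\cdot(\Pop+\Emp)\ind{h\ne0})^{1/2}$. The remainder $|h-h_{j_1}|$ is at most $2/T$ for $z\in\X$, and at most $2$ elsewhere. It therefore contributes at most $C$.

(ii) Let $g=\ind{|r^{\tau/4}|\ge3\tau/4}$. Then $\ind{|r|\ge\tau}\le g+\ind{z\notin\X}$ and $g\le\ind{|r|\ge\tau/2}$. Apply \eqref{eq:rel} to $g$, with $\omega_t$ and $\omega'_t$ interchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:radlower}}]
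The expectation in \eqref{eq:rad} is convex and even in each $g_i$. We may therefore assume that each $g_i$ is one of the linear functions that generate $\G$. We may also restrict the supremum over $w$ to transcripts. Split the $g_i$ into at most $2(S+1)$ groups, according to their type and to whether they come from probes or checks. We bound each group separately.

\emph{Checks of type $c$.} Their values lie in $[0,\beta_c]$, and depend only on the word and on the sets $U_{c,j}$ of this type. The logarithm of the number of possibilities is at most $CM_c\log T$. Since $q^2M\le1$, the maximal inequality for finite classes bounds the contribution by
\[
C\beta_c\sqrt{nM_c\log T}\le C\sqrt{n/k_c}\,\log^2T .
\]
These bounds sum over $c$ to at most $C\sqrt n\log^2T$.

\emph{Probes of type $c$.} Let $a=1/(k_cQ)$, and suppose that the group has $n'\le n$ members. Each member takes values in $[0,1]$. It is a sum of terms of the form
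\[
a\,\ind{\key_{c,i}(\theta)=u}\,\chi(\text{content of block }i),
\]
where $\chi$ is $\{0,1\}$-valued and the \emph{levels} $i$ are distinct. Call $\{\key_{c,i}=u\}$ a \emph{cell} of level $i$. The cells of successive levels form refining partitions, and there are at most $T$ levels.

Define the weight of a cell of level $i$ to be $a/n'$ times the number of terms, over all members, whose level is at least $i$ and whose cell is contained in the given one. The weights at any one level sum to at most $1$. Fix $\delta\in(0,1]$. Call a cell \emph{heavy} if its weight is at least $\delta^2$, or if it is the unique cell of level $1$. There are at most $T/\delta^2$ heavy cells.

Given $\theta$, let $i$ be the largest level at which its cell is heavy. Measure distances in the normalized $\ell_2$ norm over the group.
\begin{itemize}
\item The terms of level above $i$ that are nonzero at $\theta$ are counted in the weight of its cell of level $i+1$, which is not heavy. Their sum lies in $[0,1]$ and has mean at most $\delta^2$. So it has norm at most $\delta$.
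\item The terms of level below $i$ are determined by the heavy cell.
\item The terms of level $i$ have norm at most $a$. They are determined by the heavy cell and by the content of block $i$, for which there are $(2T)^{1/a^2}$ possibilities.
\end{itemize}
Thus the covering number is at most $T/\delta^2$ at radius $\delta+a$, and at most $(T/\delta^2)(2T)^{1/a^2}$ at radius $\delta$. Dudley's entropy integral bounds the contribution of the group by
\[
C\sqrt n\Big(\int_0^1\sqrt{\log(4T/\delta^2)}\,d\delta+2a\sqrt{a^{-2}\log(2T)}\Big)\le C\sqrt{n\log T}.
\]
Summing over the $S+1\le\log_2T$ types completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
\emph{Smoothness.} Let $\mu$ spread mass $4\sigma qk_c$ uniformly over the probes in each region of type $c$. The total is $4\sigma qm(S+1)\le1/4$. Let it spread mass $k_c/(4(S+1)Q)$ uniformly over the checks for each pair $(c,j)$. The total is again at most $1/4$. The null point receives the rest, which is at least $1/2\ge\sigma$.

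Restricting to unused tags at most doubles a density, and so does fixing one bit of a table. Each region contains at most one live block. Hence $p_t\le\mu/\sigma$.

\emph{The loss of $\theta^*$.} This loss is zero on every check that is played. Consider a probe played for a live block $i$. It does not object to $\theta^*$ at $i$. If $c=*$, this is because its tag is written into block $i$; otherwise it is by the choice of the table. It does not object at any later block of its region either, because its tag is put into $U_{c,j}$ for the current sweep.

So only the earlier blocks of the region contribute, and these lie in finished sweeps. In particular, $f(\theta^*,z_t)$ is determined by $z_{1:t}$. If $Q=1$, there are no finished sweeps and the loss is zero.

\emph{The gap.} For a probe played for block $i$, bound \eqref{eq:probe} from below as follows. Drop the blocks after $i$, and take $u$ to be the true key in the remaining terms. These keys are determined by $z_{1:t-1}$. The resulting bound is linear in $w$, so it suffices to prove the inequality for this bound at a single transcript $\theta$. Put $\gamma=q/Q$. For every type, $\gamma$ is the probability $qk_c$ of a probe multiplied by the coefficient $1/(k_cQ)$ in \eqref{eq:probe}.

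Consider a finished sweep $j$ of type $c$. If $\theta$ has the true checkpoint $(c,j)$, then its keys and blocks in this sweep are the true ones. The terms from this sweep are then the same for $\theta$ as for $\theta^*$.

If the checkpoint is wrong, $\theta$ saves at most $3\gamma$ on these terms, since there is one term for each live block of type $c$. On the checks $(c,j)$, however, it pays
\[
\frac{k_c}{4(S+1)Q}\cdot\frac{\beta_c}2=4\gamma .
\]
The terms of the live blocks themselves are nonnegative. So the gap is at least $\gamma$ if any finished checkpoint is wrong.

Suppose now that all finished checkpoints are true. Take the leftmost live block of a type $c\ne*$ on which $\theta$ has the wrong content. If there is none, take the live $*$-block. The word of $\theta$ is correct before this block, and its sets for the finished sweeps are correct. So its key at this block is the true one, and an unused tag lies in none of the sets in that key.

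A probe for this block therefore objects to $\theta$ with probability $1/2$ if $c\ne*$. If $c=*$, it objects with probability at least $1-Q^2/T\ge1/2$, because at least $T$ tags are unused. In both cases the gap is at least $\gamma/2$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:real}}]
We begin with $d=1$, and take $T$ larger than a suitable constant.

For Theorem~\ref{thm:real}, let $Q=1$ and $q=\frac1{16}\min\{T^{-1/3},(\sigma T\log_2T)^{-1/2}\}$. Let $m$ be the least power of four with $m\ge4qT$. Then $4\le m\le16qT$, and \eqref{eq:params} holds. Proposition~\ref{prop:lower} gives a realizable law with
\[
\Val(\jp)\ge\tfrac1{64}\min\big\{T^{2/3},\ \sqrt{T/(\sigma\log_2T)}\big\}.
\]

For Theorem~\ref{thm:main}, let $q=T^{-1/3}/16$ and $P=4qT=T^{2/3}/4$. Let $m$ be the largest power of four with $m\le\min\{P,\,T^{1/3}/(\sigma\log_2T)\}$. Let $Q$ be the least power of four with $mQ^3\ge P$. Then $mQ^3\le64P=1/(16q^2)\le T$, so \eqref{eq:params} holds. Also $m\ge T^{1/3}/(2\log_2T)$ and $Q\le4(P/m)^{1/3}$, so $m\ge4Q$ for large $T$. Proposition~\ref{prop:lower} gives
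\[
\Val(\jp)\ge\frac P{16Q}\ge\frac{P^{2/3}m^{1/3}}{64}\ge\frac1C\min\big\{T^{2/3},\ T^{5/9}(\sigma\log_2T)^{-1/3}\big\}.
\]
In both cases, dividing the losses and $\G$ by $C\log^2T$ produces a geometry of complexity $1$. This proves the bounds for $d=1$.

For general $d$, let $k=\lfloor d\rfloor$ and $T'=\lfloor T/k\rfloor$. Take $k$ copies of the rescaled problem with horizon $T'$. Let $\W$ be the product of the decision sets, and let $\G$ be the convex hull of the $k$ gradient sets, each acting on its own factor. Let $\Z$ be the disjoint union of the copies, and let $\mu$ be the average of their base measures. Then
\[
\Rad_n\le\max_{n_1+\dots+n_k=n}\ \sum_i\sqrt{n_i}\le\sqrt{dn}.
\]
In each round the adversary picks a copy uniformly at random and makes its next move there. It plays the null point of that copy if the copy has already had $T'$ rounds. This law is $\sigma$-smooth, and it is realizable if $Q=1$.

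By Lemma~\ref{lem:gap}, the expected gap to the true transcripts is nonnegative in every round. The binomial distribution has a median of at least $T'$, so each copy receives its $T'$ rounds with probability at least $1/2$, independently of its own draws. Hence $\Val(\jp)$ is at least $k/2$ times the bound just proved for horizon $T'$. This gives both lower bounds.
\end{proof}

\end{document}
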